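\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Id}{Id}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Local Minimax Rates under the Noiseless Linear Model\\ for Every Feature Distribution,\\ and a Stochastic Gradient Method that Attains Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
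\maketitle

\begin{abstract}
How fast can a vector $\theta_*$ in a Hilbert space be learned from independent samples of $(X,\langle\theta_*,X\rangle)$, and can an online algorithm learn it that fast? These questions were asked by Berthier, Bach and Gaillard. We answer them, in the local minimax sense, for every distribution of $X$ with a finite second moment. The rate is determined neither by the eigenvalues of the covariance nor by the regularity of the features. It is determined by a Nyquist condition: each region of the feature space must receive as many samples as there are degrees of freedom localized in it. Our main step shows that this necessary condition is also sufficient, with no logarithmic loss, because it implies the existence of bounded dual features. Single-pass stochastic gradient descent along the dual features attains every polynomial local minimax rate up to a constant, for the generalization and reconstruction errors at once. The dual features can be computed from unlabeled data. We exhibit a bounded distribution on which all estimators in the span of the labeled features, including kernel interpolation, lose a power of the sample size. For the generalization error, the characterization extends to misspecified models and to all noise levels.
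\end{abstract}

\section{Introduction}
\label{sec:intro}

Most of the theory of nonparametric least squares describes a balance between approximation error and label noise. In many problems the labels carry almost no noise, for instance when they are produced by a numerical simulation. The \emph{noiseless linear model} isolates this situation. One observes independent copies of a pair $(X,Y)$, where the feature vector $X$ lies in a Hilbert space and $Y=\langle\theta_*,X\rangle$. The only obstacle to learning is that $n$ random features leave part of $\theta_*$ unobserved.

Berthier, Bach and Gaillard \cite{BBG} determined the behavior of constant step-size stochastic gradient descent (SGD) in this model. Let $\Sigma$ be the covariance of $X$, and let $\alpha_1$ and $\alpha_2$ be the regularities of $\theta_*$ and of $X$, measured by powers of $\Sigma$. They showed that the generalization error decays essentially like $n^{-1-\min(\alpha_1,\alpha_2)}$. They conjectured that this is suboptimal, and ended with two questions: which rates are minimax, and whether an online algorithm can attain them.

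The available bounds leave a gap. Suppose that we want to learn the components of $\theta_*$ along the eigenvectors of $\Sigma$ with eigenvalue above $\lambda$. We need at least as many samples as the number $\cN(\lambda)$ of these eigenvectors. Up to logarithms, it suffices to have as many samples as the largest leverage score $\cN_\infty(\lambda)$. The two quantities agree on homogeneous examples, such as uniform inputs on a torus. They differ exponentially already for the Gaussian kernel with Gaussian inputs, and we will see that in general neither is the right one.

\textbf{Contributions.} We identify the right quantity. For an event $A$, count the degrees of freedom above level $\lambda$ that have almost all of their variance on $A$, and divide by $\Prob(A)$. We call the largest such ratio the \emph{Landau dimension}. Let $\Lambda(n)$ be the level at which it reaches $n$. For an optimum of regularity $\alpha$, the optimal generalization error is of order $\Lambda(n)^{1+\alpha}$ and the optimal reconstruction error is of order $\Lambda(n)^{\alpha}$. More precisely, assuming only $\E\Vert X\Vert^2<\infty$, we prove the following.
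\begin{itemize}[noitemsep]
\item The last iterate of a single-pass stochastic gradient method attains these errors up to a constant, for every polynomial decay of $\Lambda$ and without knowledge of $\alpha$ (Theorem~\ref{thm:upper}).
\item No estimator does better on all distributions in a small neighborhood of the given one (Theorem~\ref{thm:lower}). On the given distribution itself, no estimator that is robust to misspecification has a better generalization error (Theorem~\ref{thm:robust}).
\item With one more constraint on the level, the same method has the optimal generalization error at every noise level, including when $\theta_*$ lies outside the Hilbert space (Theorem~\ref{thm:noise}).
\end{itemize}
The upper bounds rest on Theorem~\ref{thm:dual}. It states that a random vector has a uniformly bounded dual system if and only if its Landau dimension is small, with constants that do not depend on the dimension.

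Two qualifications are needed. First, the minimax statement is local in general, because the minimax risk at a single distribution can be changed by arbitrarily small perturbations (Remark~\ref{rmk:local}). No neighborhood is needed for the Sobolev and Gaussian examples of \cite{BBG}. Second, the algorithm depends on the distribution of $X$. For bounded features, polynomially many unlabeled samples can replace this knowledge (Theorem~\ref{thm:pool}). Methods that use only the kernel on the labeled sample cannot always be optimal (Proposition~\ref{prop:separation}).

\textbf{Comparison to the existing literature.} The analysis of \cite{BBG} has been extended to the last iterate \cite{VPF,DD}. Momentum improves the rate \cite{Even,VF}, and Yarotsky \cite{Yar} obtains up to twice the exponent of SGD under a structural assumption on the fourth moments. The iterates of all these methods stay in the span of the observed features, so Proposition~\ref{prop:separation} applies to them.

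Noiseless learning curves of kernel ridge regression have been predicted from the spectrum alone \cite{BCP,CLKZ}. Long, Peng and Wu \cite{LPW} prove optimal rates for this estimator, for regularities $\alpha\leq1$, when leverage scores are of the size predicted by the eigenvalues. The leverage condition also underlies the stability of least squares \cite{CDL} and the analysis of hard learning problems \cite{PRB,FS}. The small-ball condition \cite{KM} is another sufficient condition. For arbitrary distributions with additive noise, \cite{Mou,PWX} express the minimax risk through the expected inverse of a random matrix. Our formula is deterministic and remains valid without noise.

When the learner may choose the sampling distribution, the eigenvalues do determine the rate \cite{WW,Kri,DC}. We borrow two ideas from that literature. The first is to correct the residual successively on growing eigenspaces \cite{WW,Kri}; see \cite{ZS,GNT} for related stochastic gradient methods. The second is the dimension count behind the lower bound \cite{Nov}.

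The Landau dimension is named after Landau's necessary density condition for sampling band-limited functions \cite{Lan}, which counts localized functions in the same way. Its version with exact localization is the obstruction in Edmonds' base packing theorem \cite{Edm}. Dual features are related to bounded influence functions, which are also obtained by duality \cite{Kra,Rie}. The distinction between exact and robust recovery is familiar for analytic functions \cite{PTK}. To our knowledge, Theorem~\ref{thm:dual} and the resulting characterization are new.

\section{Linear regression}
\label{sec:theory}

\subsection{Setting and main results}

Let $X$ be a random element of a separable Hilbert space $\cH$, with $0<\E\Vert X\Vert^2<\infty$. We discard the null space of $\Sigma=\E[X\otimes X]$ and write $\Sigma=\sum_i\mu_i\,e_i\otimes e_i$, with $\mu_1\geq\mu_2\geq\dots>0$. For $\beta\geq-1$, set
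\[
\Vert\theta\Vert_\beta^2=\sum_i\mu_i^{-\beta}\langle\theta,e_i\rangle^2 .
\]
Then $\Vert\theta-\theta_*\Vert_0^2$ is the reconstruction error, and $\Vert\theta-\theta_*\Vert_{-1}^2=\E\langle\theta-\theta_*,X\rangle^2$ is twice the generalization error. The optimum has regularity $\alpha$ if $\Vert\theta_*\Vert_\alpha<\infty$. We allow $-1\leq\alpha<0$. In that case $\theta_*$ is a formal series, and $\langle\theta_*,X\rangle$ is defined as a limit in $L^2$.

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,\langle\theta_*,X\rangle)$. For $-1\leq\beta<\alpha$, the minimax risk is
\[
\cM_n(X)=\inf_{\hat\theta}\ \sup_{\Vert\theta_*\Vert_\alpha\leq1}\E\Vert\hat\theta-\theta_*\Vert_\beta^2 ,
\]
where the estimator $\hat\theta$ may depend on the law of $X$.

For $\lambda>0$, let $V_\lambda$ be the span of the $e_i$ with $\mu_i>\lambda$. Let $\cN(\lambda)$ be its dimension and $\Pi_\lambda$ the orthogonal projection on it. We identify $V_\lambda$ with $\R^{\cN(\lambda)}$, whose Euclidean norm we denote by $|\cdot|$. The whitened feature vector $\Phi_\lambda=\Sigma^{-1/2}\Pi_\lambda X$ satisfies $\E[\Phi_\lambda\Phi_\lambda^\top]=\Id$. We set $\cN_\infty(\lambda)=\operatorname{ess\,sup}|\Phi_\lambda|^2$.

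\begin{definition}[Landau dimension]
Let $\eta\in[0,1)$, and let $A$ be an event determined by $X$. A subspace $W$ is \emph{$\eta$-localized on $A$} if
\[
\E\big[\langle\theta,X\rangle^2\one_{A^c}\big]\leq\eta\,\E\big[\langle\theta,X\rangle^2\big]\qquad\text{for all }\theta\in W .
\]
The \emph{Landau dimension} at level $\lambda$ and the \emph{resolution} of $n$ samples are
\begin{align*}
\cL_\eta(\lambda)&=\sup\Big\{\frac{\dim W}{\Prob(A)}\ :\ \Prob(A)>0,\ W\subset V_\lambda\text{ is $\eta$-localized on }A\Big\},\\
\Lambda_\eta(n)&=\inf\{\lambda>0:\cL_\eta(\lambda)<n\}.
\end{align*}
\end{definition}

Summing over a basis of $W$ that is orthonormal for $\Vert\cdot\Vert_{-1}$ gives $(1-\eta)\dim W\leq\E[|\Phi_\lambda|^2\one_A]$. Hence $\Prob(A)$ is bounded below when $W\neq\{0\}$, so that $\cL_\eta(\lambda)$ is finite. Moreover
\begin{equation}
\label{eq:sandwich}
\cN(\lambda)\leq\cL_\eta(\lambda)\leq\frac{\cN_\infty(\lambda)}{1-\eta},
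\end{equation}
where the first inequality comes from the sure event. The function $\cL_\eta$ is nonincreasing and right-continuous, and it jumps only at eigenvalues. Thus $\Lambda_\eta(n)$ is an eigenvalue or zero, $\Lambda_\eta(1)=\mu_1$, and $\cL_\eta(\lambda)<n$ for every positive $\lambda\geq\Lambda_\eta(n)$. By \eqref{eq:sandwich}, $\Lambda_\eta(n)\geq\mu_n$.

Our algorithm replaces the direction $X_n$ of the stochastic gradient by a dual feature.

\begin{definition}[dual features]
A function $G=G(X)$ with values in $V_\lambda$ is a \emph{$(K,D)$-dual feature at level $\lambda$} if
\begin{equation}
\label{eq:dual}
\E[G\Phi_\lambda^\top]=\Id,\qquad \E[GG^\top]\preccurlyeq K\Id,\qquad |G|^2\leq D\quad\text{a.s.}
\end{equation}
\end{definition}

The canonical choice $G=\Phi_\lambda$ has $K=1$ and $D=\cN_\infty(\lambda)$. Theorem~\ref{thm:dual} below shows that one can always achieve $K=9/\eta$ and $D=72\cL_\eta(\lambda)/\eta$.

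Fix $\eta\in(0,1)$, $p>0$ and $q\geq1$. A \emph{schedule} is a positive nonincreasing sequence $(\lambda_n)_{n\geq1}$ such that $\lambda_n\geq\Lambda_\eta(n)$ and $n^p\lambda_n$ is nondecreasing. The smallest schedule is
\begin{equation}
\label{eq:envelope}
\lambda_n=\max_{1\leq k\leq n}(k/n)^p\,\Lambda_\eta(k).
\end{equation}
If $\Lambda_\eta(2n)\geq2^{-p}\Lambda_\eta(n)$ for all $n$, it is at most $2^p\Lambda_\eta(n)$. Given a schedule, let $G_k$ be a $(9/\eta,\,72\cL_\eta(\lambda_k)/\eta)$-dual feature at level $\lambda_k$. Put $T=\lceil576q/\eta\rceil$ and $k(n)=\lceil n/T\rceil$. Starting from $\theta_0=0$, we iterate
\begin{equation}
\label{eq:iteration}
\theta_n=\theta_{n-1}-\gamma_n\big(\langle\theta_{n-1},X_n\rangle-Y_n\big)\,\Sigma^{-1/2}G_{k(n)}(X_n),
\qquad \gamma_n=\frac{\eta}{288\,k(n)} .
\end{equation}
Each sample is used once, and the labels are remembered only through the vector $\theta_n$.

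\begin{thm}[upper bound]
\label{thm:upper}
Let $-1\leq\beta\leq\alpha$ with $p(1+\alpha)\leq q-1$. For all $n\geq1$,
\[
\E\Vert\theta_n-\theta_*\Vert_\beta^2\leq C\,\Vert\theta_*\Vert_\alpha^2\,\lambda_n^{\alpha-\beta},
\]
where $C$ depends only on $\eta$ and $q$.
\end{thm}

We call $X'$ an \emph{$\eta$-neighbor} of $X$ if it is a function of $X$, has the same covariance $\Sigma$, and satisfies
\[
\E\big[\langle\theta,X\rangle\langle\theta,X'\rangle\big]\geq\sqrt{1-\eta}\ \E\big[\langle\theta,X\rangle^2\big]\qquad\text{for all }\theta\in\cH .
\]
Neighbors define the same norms and the same regularity classes. The only $0$-neighbor is $X$ itself. The \emph{local minimax risk} $\cM_n^\eta(X)$ is the supremum of $\cM_n(X')$ over the $\eta$-neighbors of $X$. In this definition the labels are exactly $\langle\theta_*,X'\rangle$, and the estimator knows the law of $X'$.

\begin{thm}[lower bound]
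\label{thm:lower}
Let $-1\leq\beta<\alpha$ and $\eta\in[0,1)$. For all $n\geq1$,
\[
\cM_n^\eta(X)\geq\tfrac12\,\Lambda_\eta(3n)^{\alpha-\beta}.
\]
\end{thm}

Applying Theorem~\ref{thm:upper} to each neighbor gives a two-sided estimate.

\begin{coro}[local minimax rate]
\label{coro:minimax}
Let $-1\leq\beta<\alpha$, $0\leq\eta<\bar\eta<1$ and $p>0$. There is a constant $C$, depending only on $\eta,\bar\eta,p,\alpha$, such that for every $X$ and every $n$,
\[
\tfrac12\,\Lambda_\eta(3n)^{\alpha-\beta}\ \leq\ \cM_n^\eta(X)\ \leq\ C\Big(\max_{k\leq n}(k/n)^p\Lambda_{\bar\eta}(k)\Big)^{\alpha-\beta}.
\]
In particular,
\[
\lim_{\eta\downarrow0}\,\liminf_{n\to\infty}\frac{-\log\cM_n^\eta(X)}{\log n}=\nu\,(\alpha-\beta),
\qquad\text{where}\quad
\nu=\lim_{\eta\downarrow0}\,\liminf_{n\to\infty}\frac{-\log\Lambda_\eta(n)}{\log n}\in[0,\infty].
\]
\end{coro}

A single exponent $\nu$ of the feature distribution therefore fixes all the optimal rates. The generalization error decays like $n^{-\nu(1+\alpha)}$ and the reconstruction error like $n^{-\nu\alpha}$. For SGD, the smaller of two regularities sets the rate. For an optimal method, the contributions of the optimum and of the features multiply.

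\begin{remark}[why a neighborhood is needed]
\label{rmk:local}
Let $\cH=\R$. Let $X=1$ with probability $1/(2n)$ and $X=\tau$ otherwise. If $\tau=0$, the sample says nothing about $\theta_*$ with probability at least $1/2$. If $\tau\neq0$, however small, one sample reveals $\theta_*$. So $\cM_n(X)$ is discontinuous in $X$, because an estimator may read the labels with unlimited precision. Taking a neighborhood removes this effect. So does asking for robustness (Theorem~\ref{thm:robust}), and the two approaches lead to the same rate.
\end{remark}

\begin{remark}[when it is not needed]
\label{rmk:exact}
With $\eta=0$, Theorem~\ref{thm:lower} bounds $\cM_n(X)$ itself. Hence, if $\Lambda_0(n)\asymp\Lambda_\eta(n)\asymp n^{-\nu}$ for some $\eta>0$, then $\cM_n(X)\asymp n^{-\nu(\alpha-\beta)}$ and \eqref{eq:iteration} is minimax in the ordinary sense. This is the case in Sections~\ref{sec:sobolev}, \ref{sec:gaussian} and~\ref{sec:separation}.
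\end{remark}

Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:upper}. Theorem~\ref{thm:lower} and Corollary~\ref{coro:minimax} are proved in Appendix~\ref{app:lower}.

\subsection{Dual features and general results}

The lower bound uses one event and one subspace. The upper bound needs one function $G$ that serves all directions together, although each direction may be visible on a different part of the space. The next theorem connects the two.

\begin{thm}[Landau's condition is sufficient]
\label{thm:dual}
Let $\lambda>0$.
\begin{enumerate}[noitemsep]
\item For every $\eta\in(0,1)$, there is a $(9/\eta,\ 72\cL_\eta(\lambda)/\eta)$-dual feature at level $\lambda$.
\item If there is a $(K,D)$-dual feature at level $\lambda$, with $K\geq1$, then $\cL_{1/(4K)}(\lambda)\leq4D$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:dual}. The Hahn--Banach theorem reduces the first statement to a bound on the nuclear norm of a matrix. We bound each singular value separately. For the singular value of rank about $j$, the Landau condition lets us discard an event of probability about $j/\cL_\eta(\lambda)$. The resulting bounds add up to a first moment, with no logarithm.

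\begin{remark}[form of the dual features]
\label{rmk:form}
Double $K$ and $D$, and minimize $\E|G|^2$ under the convex constraints \eqref{eq:dual}. The constraints are then qualified, and the Lagrange conditions give
\[
G(X)=\big(B+s(X)\Id\big)^{-1}M\Phi_\lambda .
\]
Here $B\succcurlyeq\Id$ and $M$ are fixed matrices, and $s(X)\geq0$ is the smallest number for which the bound on $|G|$ holds. Iteration \eqref{eq:iteration} is thus a form of SGD with preconditioning and clipping.
\end{remark}

We now drop the assumption that the law of $X$ is known. Draw a pool of $N$ independent unlabeled features. Run \eqref{eq:iteration} for the uniform distribution on the pool, with parameters $\eta/288$, $p$, $q$ and the smallest schedule of that distribution. This uses the labels of $n$ points drawn uniformly from the pool.

\begin{thm}[unknown distribution]
\label{thm:pool}
Assume that $\Vert X\Vert^2\leq R_0$ a.s., $\alpha\geq0$, $\Vert\theta_*\Vert_\alpha\leq1$ and $p(1+\alpha)\leq q-1$. Let $\lambda_n$ be given by \eqref{eq:envelope} for the true law of $X$. There are constants $c$ and $C'$, depending only on $R_0,\mu_1,\eta,p,\alpha$, such that the following holds if $N\geq C'n^c$. With probability at least $1-1/n$ over the pool,
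\[
\E\big[\Vert\theta_n-\theta_*\Vert_{-1}^2\,\big|\,\mathrm{pool}\big]\leq C\lambda_n^{1+\alpha},
\]
where $C$ depends only on $\eta$ and $q$.
\end{thm}

The proof is in Appendix~\ref{app:pool}. On a pool, \eqref{eq:dual} is a finite semidefinite program built from the kernel matrix. The supremum defining $\cL_\eta$ need not be computed either. The proof of Theorem~\ref{thm:upper} uses the condition $\lambda_k\geq\Lambda_\eta(k)$ only to obtain $\lambda_1\geq\mu_1$ and a $(9/\eta,72k/\eta)$-dual feature at level $\lambda_k$. The levels can therefore be chosen by testing feasibility.

\section{Applications}
\label{sec:applications}

\subsection{Regular features}

Assume, as in \cite{BBG}, that $\Vert\Sigma^{-a/2}X\Vert^2\leq R$ a.s.\ for some $a\in[0,1)$. Then $\cN_\infty(\lambda)\leq R\lambda^{a-1}$, so \eqref{eq:sandwich} gives $\Lambda_{1/2}(n)\leq(3R/n)^{1/(1-a)}$. By Theorem~\ref{thm:upper},
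\[
\E\Vert\theta_n-\theta_*\Vert_\beta^2\leq C\,\Vert\theta_*\Vert_\alpha^2\,(R/n)^{\frac{\alpha-\beta}{1-a}} .
\]
This is the minimax rate over the class. Indeed, let $X$ be uniform on $3n$ orthogonal vectors of squared norm $3n\mu$, where $\mu=(R/3n)^{1/(1-a)}$. Then the assumption holds and $\Lambda_0(3n)\geq\mu$, so Theorem~\ref{thm:lower} applies with $\eta=0$. Under the assumptions of \cite{BBG}, the exponent of the generalization error thus improves from $1+\min(\alpha,a)$ to $(1+\alpha)/(1-a)$, and it cannot be improved further.

\subsection{Interpolation in Sobolev spaces}
\label{sec:sobolev}

Let $U$ be uniform on the torus $[0,1]^d$, and let $Y=f_*(U)$. Take the translation-invariant kernel with Fourier coefficients $(1+|k|_\infty)^{-2s}$, where $s>d/2$. Then $\Vert\cdot\Vert_\beta$ is equivalent to the norm of $H^{s(1+\beta)}$. The space $V_\lambda$ consists of the trigonometric polynomials with frequencies $|k|_\infty\leq M$, for some $M$. Since $\cN_\infty=\cN=(2M+1)^d$, we have $\Lambda_\eta(n)\asymp n^{-2s/d}$ for every $\eta\in[0,1)$.

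We may use the canonical dual features. Iteration \eqref{eq:iteration} becomes
\[
f_n=f_{n-1}-\gamma_n\big(f_{n-1}(U_n)-Y_n\big)\,\mathsf D_{M_n}(\cdot-U_n),\qquad
\mathsf D_M(u)=\prod_{j=1}^d\frac{\sin((2M+1)\pi u_j)}{\sin(\pi u_j)},
\]
with $M_n\asymp n^{1/d}$. This is kernel SGD with a kernel that narrows over time, and it has the same cost. For all $0\leq r'<r\leq(q-1)d/2$,
\[
\E\Vert f_n-f_*\Vert_{H^{r'}}^2\leq C\,\Vert f_*\Vert_{H^r}^2\,n^{-2(r-r')/d},
\]
which is minimax by Remark~\ref{rmk:exact}. This recovers the rate of multilevel Monte Carlo approximation \cite{Kri}. For comparison, the exponent obtained in \cite{BBG} for $r'=0$ stays below $2$, however smooth $f_*$ is.

\subsection{Gaussian and heavy-tailed features}
\label{sec:gaussian}

Assume the small-ball condition: for some $c>0$ and all $\theta$, $\Prob(|\langle\theta,X\rangle|\geq c\Vert\theta\Vert_{-1})\geq c$. It holds for Gaussian features and requires no moment beyond the second. If $\Prob(A)<c/2$, then $\E[\langle\theta,X\rangle^2\one_{A^c}]\geq(c^3/2)\Vert\theta\Vert_{-1}^2$. For $\eta<c^3/2$ we thus have $\cL_\eta\leq2\cN/c$, and
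\[
\mu_n\leq\Lambda_0(n)\leq\Lambda_\eta(n)\leq\mu_{\lceil cn/2\rceil}.
\]
If $\mu_i\asymp i^{-b}$, the minimax rate is $n^{-b(\alpha-\beta)}$ and \eqref{eq:iteration} attains it. In the two Gaussian experiments of \cite{BBG}, the generalization error of SGD has exponents $1.29$ and $1.57$. Iteration \eqref{eq:iteration} attains every exponent below $2.8$ and $5.5$, respectively.

\subsection{The Gaussian kernel with Gaussian inputs}

Let $U$ be a standard real Gaussian variable, and let $X$ be its feature vector for the kernel $\exp(-(u-u')^2/(2\ell^2))$. The eigenvalues decay geometrically, which suggests exponential rates. On the other hand, $\Vert\Sigma^{-a/2}X\Vert$ is unbounded for every $a>0$, so the regularity of the features only guarantees $\nu\geq1$. The true exponent lies strictly between these two predictions.

\begin{proposition}
\label{prop:rbf}
Let $\kappa=\sqrt{1+4/\ell^2}$. For every $\eta\in(0,1)$,
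\[
\Lambda_\eta(n)=n^{-\nu+o(1)},\qquad \nu=\frac\kappa2\log\frac{\kappa+1}{\kappa-1}.
\]
\end{proposition}

The local and robust minimax rates are therefore polynomial. Their exponent depends on the bandwidth; for instance, $\nu\approx1.08$ when $\ell=1$. The bottleneck is a single function localized in the tail of the input distribution. The proof is in Appendix~\ref{app:examples}.

\subsection{Kernel methods can be suboptimal}
\label{sec:separation}

SGD, its momentum and multi-pass variants, conjugate gradient, ridge regression and minimum-norm interpolation all return a vector in the span of $X_1,\dots,X_n$.

\begin{proposition}
\label{prop:separation}
Let $\alpha=0$ and $\beta=-1$. There is a bounded feature vector $X$ such that
\begin{enumerate}[noitemsep]
\item $\mu_n\asymp n^{-9/4}$;
\item $\cM_n(X)\asymp n^{-2}$, and iteration \eqref{eq:iteration} attains this rate;
\item every estimator with values in the span of $X_1,\dots,X_n$ has worst-case risk at least $c\,n^{-9/5}$, for an absolute constant $c>0$.
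\end{enumerate}
\end{proposition}

On this distribution the spectrum predicts a rate that no estimator attains. Moreover, one pass of \eqref{eq:iteration} is polynomially more accurate than exact kernel interpolation. The proof is in Appendix~\ref{app:examples}.

\section{Robustness to model misspecification}
\label{sec:robustness}

We now fix the law of $X$ and let $Y$ be any square-integrable variable. The next theorem characterizes the best rate that is compatible with an oracle inequality. It involves no neighborhood of $X$.

\begin{thm}
\label{thm:robust}
Let $\alpha>-1$.
\begin{enumerate}[noitemsep]
\item If $p(1+\alpha)\leq q-1$, the iterates \eqref{eq:iteration} satisfy, for every $\theta_*$,
\[
\E\Vert\theta_n-\theta_*\Vert_{-1}^2\leq C\,\Vert\theta_*\Vert_\alpha^2\,\lambda_n^{1+\alpha}+\frac{39}{\eta}\,\E(Y-\langle\theta_*,X\rangle)^2,
\]
where $C$ depends only on $\eta$ and $q$.
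\item Let $K\geq1$. Suppose that an estimator based on $n$ samples satisfies
\[
\E\Vert\hat\theta-\theta_*\Vert_{-1}^2\leq r+K\,\E(Y-\langle\theta_*,X\rangle)^2
\]
whenever $\Vert\theta_*\Vert_\alpha\leq1$ and $Y$ is a function of $X$. Then $r\geq\frac14\Lambda_{1/(4K)}(3n)^{1+\alpha}$.
\end{enumerate}
\end{thm}

Centered noise can be averaged out. Let $Y=\langle\theta_*,X\rangle+\varepsilon$ with $\E[\varepsilon\,|\,X]=0$. We consider two noise models, each with its own dimension $\cD$:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\E[\varepsilon^2\,|\,X]\leq\sigma^2$ a.s., and $\cD=\cN$;
\item $\E[\varepsilon^2]\leq\sigma^2$, and $\cD=\cL_\eta$.
\end{enumerate}
In both cases, define
\[
\Lambda_{\eta,\sigma}(n)=\inf\big\{\lambda>0:\ \cL_\eta(\lambda)<n\ \text{ and }\ \sigma^2\cD(\lambda)\leq n\lambda^{1+\alpha}\big\}.
\]

\begin{thm}
\label{thm:noise}
Let $\alpha>-1$, $\sigma\geq0$, $\eta\in(0,1)$, and consider either noise model.
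\begin{enumerate}[noitemsep]
\item Assume that $p(1+\alpha)\leq q-1$ and that the schedule satisfies $\lambda_n\geq\Lambda_{\eta,\sigma}(n)$ for all $n$. Then $\E\Vert\theta_n-\theta_*\Vert_{-1}^2\leq C\lambda_n^{1+\alpha}$ whenever $\Vert\theta_*\Vert_\alpha\leq1$, where $C$ depends only on $\eta$ and $q$.
\item The supremum over the $\eta$-neighbors of $X$ of the minimax risk in this noise model, with $\beta=-1$, is at least $\frac1{16}\Lambda_{\eta,\sigma}(3n)^{1+\alpha}$.
\end{enumerate}
\end{thm}

For example, suppose that $\sigma\leq1$, $\mu_i\asymp i^{-b}$, and $\Lambda_\eta(n)\asymp n^{-\nu}$ for all small $\eta>0$. The local minimax rate in model (a) is then
\[
n^{-\nu(1+\alpha)}+\Big(\frac{\sigma^2}{n}\Big)^{\frac{b(1+\alpha)}{b(1+\alpha)+1}} .
\]
The second term is the classical rate of \cite{CD}. For fixed $\sigma>0$, it is locally attainable if and only if $1+\alpha+1/b\geq1/\nu$. The sufficient conditions of \cite{PRB,FS} have the same form, with $1-a$ in place of $1/\nu$, where $a$ is the regularity of the features. Theorems~\ref{thm:robust} and~\ref{thm:noise} are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

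\section{Conclusion and research directions}

For every feature distribution, the Landau dimension determines the polynomial local minimax rates of the noiseless linear model, and a single-pass stochastic gradient method attains them.

Three questions remain. Our upper bound does not follow decays faster than every polynomial. For unstructured features, evaluating a dual feature requires matrix-vector products, and we do not know when the cost of plain SGD suffices. Finally, we have not optimized the number of unlabeled samples in Theorem~\ref{thm:pool}.

\appendix

\section{Proof of Theorem~\ref{thm:dual}}
\label{app:dual}

Write $m=\cN(\lambda)$, $\Phi=\Phi_\lambda$ and $L=\cL_\eta(\lambda)$. We may assume $m\geq1$. All random vectors in this section are square-integrable functions of $X$ with values in $\R^m$.

For such a vector $Z$, let $s_1(Z)\geq s_2(Z)\geq\dots$ be the singular values of the map $v\mapsto\langle v,Z\rangle$ from $\R^m$ to $L^2$, with $s_j(Z)=0$ for $j>m$. Their squares are the eigenvalues of $\E[ZZ^\top]$. Set $\Vert Z\Vert_*=\sum_js_j(Z)$. We use Weyl's inequality $s_{i+j-1}(Z+Z')\leq s_i(Z)+s_j(Z')$, its analogue for matrices, and the bound $s_j(Z)^2\leq\E|Z|^2/j$.

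\subsection{A nuclear norm inequality}

\begin{lem}
\label{lem:nuclear}
Let $M$ be an $m\times m$ matrix, and suppose that $M\Phi=Z+Z'$. Then
\[
\sum_js_j(M)\leq\frac{3}{\sqrt\eta}\Big(\Vert Z\Vert_*+\sqrt{8L}\ \E|Z'|\Big).
\]
\end{lem}

\begin{proof}
Let $F(r)=\Prob(|Z'|>r)$. For $j\geq1$, define
\[
r_j=\inf\{r\geq0:F(r)\leq j/(2L)\},\qquad A_j=\{|Z'|>r_j\}.
\]
Since $F$ is right-continuous, $\Prob(A_j)\leq j/(2L)$.

Let $Q_j$ be the projection on the eigenvectors of $\E[\Phi\Phi^\top\one_{A_j^c}]$ with eigenvalue at most $\eta$. The image of its range under $\Sigma^{-1/2}$ is $\eta$-localized on $A_j$. Hence the rank of $Q_j$ is at most $L\Prob(A_j)<j$. (If $\Prob(A_j)=0$, then $Q_j=0$.) In particular $s_j(MQ_j)=0$. Moreover, $\E[\Phi\Phi^\top\one_{A_j^c}]\succcurlyeq\eta(\Id-Q_j)$. Therefore
\begin{align*}
\sqrt\eta\,s_{3j-2}(M)&\leq\sqrt\eta\,s_{2j-1}\big(M(\Id-Q_j)\big)\leq s_{2j-1}\big(M\Phi\one_{A_j^c}\big)\\
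&\leq s_j\big(Z\one_{A_j^c}\big)+s_j\big(Z'\one_{A_j^c}\big)\leq s_j(Z)+j^{-1/2}\,\E\big[\min(|Z'|,r_j)^2\big]^{1/2}.
\end{align*}
We have $\min(|Z'|,r_j)=\int_0^{r_j}\one_{\{|Z'|>r\}}\,dr$. By Minkowski's inequality, its $L^2$ norm is at most $\int_0^{r_j}\sqrt{F(r)}\,dr$. Also, $r<r_j$ implies $j<2LF(r)$. Using $\sum_{j\leq x}j^{-1/2}\leq2\sqrt x$, we get
\[
\sum_{j\geq1}j^{-1/2}\int_0^{r_j}\sqrt{F(r)}\,dr\leq\int_0^\infty\sqrt{F(r)}\cdot2\sqrt{2LF(r)}\,dr=\sqrt{8L}\ \E|Z'| .
\]
The lemma follows because $\sum_js_j(M)\leq3\sum_js_{3j-2}(M)$.
\end{proof}

\subsection{Existence of dual features}

Let $K=9/\eta$ and $D=72L/\eta$. On the Hilbert space of square-integrable random vectors, define the seminorm
\[
P(\Xi)=\inf\big\{\sqrt K\,\Vert Z\Vert_*+\sqrt D\,\E|Z'|\ :\ \Xi=Z+Z'\big\}.
\]
The map $M\Phi\mapsto\Tr M$ is a well-defined linear form on a subspace. By Lemma~\ref{lem:nuclear}, it is dominated by $P$. The Hahn--Banach theorem extends it to a linear form dominated by $P$ on the whole space. This extension is continuous, since $P(\Xi)\leq\sqrt D\,\E|\Xi|$. It is therefore of the form $\Xi\mapsto\E\langle G,\Xi\rangle$ for some $G$.

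We check \eqref{eq:dual}. The identity $\E\langle G,M\Phi\rangle=\Tr M$ for all $M$ means that $\E[G\Phi^\top]=\Id$. The bound $\E\langle G,\Xi\rangle\leq\sqrt D\,\E|\Xi|$ for all $\Xi$ means that $|G|\leq\sqrt D$ a.s. Finally, let $v$ be a unit vector and $\Xi=\langle G,v\rangle v$. Then $\Vert\Xi\Vert_*=(\E\langle G,v\rangle^2)^{1/2}$, and the bound $\E\langle G,\Xi\rangle\leq\sqrt K\Vert\Xi\Vert_*$ gives $\E\langle G,v\rangle^2\leq K$. This proves the first statement.

\subsection{The converse}

The second statement is the case $c=1$ of the next lemma, which we use again in Appendix~\ref{app:pool}.

\begin{lem}
\label{lem:converse}
Let $G$ be a random vector, of any finite dimension, with $\E[GG^\top]\preccurlyeq K\Id$ and $|G|^2\leq D$, where $K\geq1$. Let $c\in(0,1]$. Suppose that $|\E[\langle\theta,X\rangle G]|\geq c\Vert\theta\Vert_{-1}$ for all $\theta\in V_\lambda$. Then $\cL_{c^2/(4K)}(\lambda)\leq4D/c^2$.
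\end{lem}

\begin{proof}
By the Cauchy--Schwarz inequality, every square-integrable real variable $\zeta$ satisfies
\begin{equation}
\label{eq:bessel}
|\E[\zeta G]|^2\leq K\,\E\zeta^2 .
\end{equation}
Let $W\subset V_\lambda$ be $c^2/(4K)$-localized on $A$. Let $f_1,\dots,f_j$ be an orthonormal basis of $\{\langle\theta,X\rangle:\theta\in W\}\subset L^2$. By \eqref{eq:bessel}, $|\E[f_i\one_{A^c}G]|\leq c/2$, so $|\E[f_i\one_AG]|\geq c/2$. Bessel's inequality, applied to each coordinate of $\one_AG$, gives
\[
jc^2/4\leq\sum_i|\E[f_i\one_AG]|^2\leq\E[|G|^2\one_A]\leq D\,\Prob(A).\qedhere
\]
\end{proof}

\section{Proof of the upper bounds in Theorems~\ref{thm:upper}, \ref{thm:robust} and~\ref{thm:noise}}
\label{app:upper}

Throughout this section, $C$ denotes constants that depend only on $\eta$ and $q$. Write $Y=\langle\theta_*,X\rangle+\xi+\varepsilon$. In Theorem~\ref{thm:upper}, $\xi=\varepsilon=0$. In Theorem~\ref{thm:robust}, $\varepsilon=0$ and $\xi$ is arbitrary. In Theorem~\ref{thm:noise}, $\xi=0$ and $\E[\varepsilon\,|\,X]=0$. Let $u_n=\E\Vert\theta_n-\theta_*\Vert_{-1}^2$ and $K=9/\eta$.

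\textbf{One step.} Fix $n$, and write $k=k(n)$, $\gamma=\gamma_n$, $G=G_k$ and $\Pi=\Pi_{\lambda_k}$. Since $\cL_\eta(\lambda_k)<k$, we have $\gamma|G|^2\leq1/4$. The schedule is nonincreasing, so $\theta_{n-1}$ and $\theta_n$ lie in $V_{\lambda_k}$. Set
\[
\tau=\Vert\theta_*-\Pi\theta_*\Vert_{-1}^2\leq\lambda_k^{1+\alpha}\Vert\theta_*\Vert_\alpha^2,
\qquad \zeta=\langle\theta_*-\Pi\theta_*,X\rangle+\xi .
\]
Then $\E\zeta^2\leq2\tau+2\E\xi^2$. The iteration maps $\Delta=\Sigma^{1/2}(\theta_{n-1}-\Pi\theta_*)$ to
\[
\Delta'=\Delta-\gamma\big(\langle\Delta,\Phi_{\lambda_k}\rangle-\zeta-\varepsilon\big)G,
\]
where all variables other than $\Delta$ are evaluated at the $n$-th sample. Let $v=\E[\varepsilon^2|G|^2]$. Conditionally on $\Delta$, the identity $\E[G\Phi_{\lambda_k}^\top]=\Id$ and \eqref{eq:bessel} give
\begin{align*}
\E|\Delta'|^2&=(1-2\gamma)|\Delta|^2+2\gamma\langle\Delta,\E[\zeta G]\rangle+\gamma^2\E\big[(\langle\Delta,\Phi_{\lambda_k}\rangle-\zeta)^2|G|^2\big]+\gamma^2v\\
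&\leq(1-2\gamma)|\Delta|^2+\gamma\big(|\Delta|^2+K\E\zeta^2\big)+\frac\gamma2\big(|\Delta|^2+\E\zeta^2\big)+\gamma^2v .
\end{align*}
Since $u_{n-1}=\E|\Delta|^2+\tau$ and $u_n=\E|\Delta'|^2+\tau$, and since $4K+3\leq39/\eta$, we obtain
\begin{equation}
\label{eq:recursion}
u_n\leq\Big(1-\frac{\gamma_n}2\Big)u_{n-1}+\frac{\gamma_n}2\,b_n,\qquad
b_n=\frac{39}\eta\Big(\lambda_{k(n)}^{1+\alpha}\Vert\theta_*\Vert_\alpha^2+\E\xi^2\Big)+2\gamma_nv .
\end{equation}
In Theorem~\ref{thm:noise}, we have $v\leq\sigma^2K\cN(\lambda_k)$ in model (a) and $v\leq72\sigma^2\cL_\eta(\lambda_k)/\eta$ in model (b). In both cases $2\gamma_nv\leq\sigma^2\cD(\lambda_k)/(2k)\leq\lambda_k^{1+\alpha}/2$. In all three theorems, therefore,
\[
b_n\leq CS\lambda_{k(n)}^{1+\alpha}+\frac{39}{\eta}\E\xi^2,
\]
where $S=1$ in Theorem~\ref{thm:noise} and $S=\Vert\theta_*\Vert_\alpha^2$ otherwise.

\textbf{Solving the recursion.} Unrolling \eqref{eq:recursion} gives $u_n\leq w_0u_0+\sum_{t=1}^nw_tb_t$, where
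\[
w_0=\prod_{s=1}^n(1-\gamma_s/2),\qquad w_t=\frac{\gamma_t}2\prod_{s=t+1}^n(1-\gamma_s/2).
\]
These weights sum to one. The choice of $T$ gives $q/(t+T)\leq\gamma_t/2\leq(q+1)/t$. Hence
\[
\prod_{s=t+1}^n(1-\gamma_s/2)\leq\Big(\frac{t+T+1}{n+T+1}\Big)^q,\qquad w_0\leq Cn^{-q},\qquad w_t\leq C\,t^{q-1}n^{-q}.
\]
Because $n^p\lambda_n$ is nondecreasing and $p(1+\alpha)\leq q-1$,
\[
\lambda_{k(t)}^{1+\alpha}\leq(Tn/t)^{q-1}\lambda_n^{1+\alpha},\qquad
u_0\leq S\mu_1^{1+\alpha}\leq S\lambda_1^{1+\alpha}\leq Sn^{q-1}\lambda_n^{1+\alpha}.
\]
Summing over $t$, we find
\[
u_n\leq CS\lambda_n^{1+\alpha}+\frac{39}\eta\,\E\xi^2 .
\]
This proves the first statements of Theorems~\ref{thm:robust} and~\ref{thm:noise}, and Theorem~\ref{thm:upper} for $\beta=-1$.

\textbf{Stronger norms.} Let $-1\leq\beta\leq\alpha$ and $\xi=\varepsilon=0$. We have $\theta_n\in V_{\lambda_{k(n)}}$ and $\lambda_n\leq\lambda_{k(n)}\leq T^p\lambda_n$. Splitting the error along $V_{\lambda_{k(n)}}$ and its orthogonal complement gives
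\[
\E\Vert\theta_n-\theta_*\Vert_\beta^2\leq\lambda_n^{-1-\beta}u_n+(T^p\lambda_n)^{\alpha-\beta}\Vert\theta_*\Vert_\alpha^2\leq C\Vert\theta_*\Vert_\alpha^2\lambda_n^{\alpha-\beta}.
\]
This completes the proof of Theorem~\ref{thm:upper}.

\section{Proof of the lower bounds and of Corollary~\ref{coro:minimax}}
\label{app:lower}

\subsection{Two lemmas}

The first lemma turns approximate localization into exact localization without changing the covariance.

\begin{lem}
\label{lem:rotation}
Let $W$ be finite-dimensional and $\eta$-localized on $A$. There is an $\eta$-neighbor $X'$ of $X$ such that $\langle\theta,X'\rangle=0$ a.s.\ on $A^c$ for all $\theta\in W$.
\end{lem}

\begin{proof}
Choose an orthonormal basis $f_1,\dots,f_j$ of $\{\langle\theta,X\rangle:\theta\in W\}$ that diagonalizes the form $\E[fg\one_A]$. It also diagonalizes $\E[fg\one_{A^c}]$. The spaces $P_i=\operatorname{span}(f_i\one_A,f_i\one_{A^c})$ are therefore mutually orthogonal. The angle $\vartheta_i$ between $f_i$ and $f_i\one_A$ satisfies $\sin^2\vartheta_i\leq\eta$.

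Define an orthogonal map $O$ on the square-integrable functions of $X$ as follows. On each $P_i$, it is the rotation by $\vartheta_i$ that takes $f_i$ to a positive multiple of $f_i\one_A$. On the orthogonal complement of the $P_i$, it is the identity. Then $\E[g\,Og]\geq\sqrt{1-\eta}\,\E g^2$ for all $g$.

Set $X'=\sum_iO(\langle e_i,X\rangle)\,e_i$. The series converges because $\Tr\Sigma<\infty$. We have $\langle\theta,X'\rangle=O\langle\theta,X\rangle$ for all $\theta$, which gives all the required properties.
\end{proof}

\begin{lem}
\label{lem:count}
Let $W\subset V_\lambda$ have dimension $j\geq2n\Prob(A)>0$. Suppose that the labels are $Y=g_\theta(X)$, where $g_\theta$ is linear in $\theta\in W$ and vanishes on $A^c$. Then, for every $\rho>0$ and every estimator based on $n$ copies of $(X,Y)$,
\[
\sup_{\theta\in W,\ \Vert\theta\Vert_\beta=\rho}\E\Vert\hat\theta-\theta\Vert_\beta^2\geq\rho^2/2 .
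\]
\end{lem}

\begin{proof}
Equip $W$ with the norm $\Vert\cdot\Vert_\beta$, and draw $\theta$ uniformly on its sphere of radius $\rho$. Condition on $X_1,\dots,X_n$, and let $N_A$ be the number of samples in $A$. Let $Q$ be the orthogonal projection on $\{w\in W:g_w(X_t)=0\text{ for all }t\}$. Its rank is at least $j-N_A$.

The vectors $\theta$ and $\theta-2Q\theta$ have the same law and produce the same labels. By the parallelogram identity, the average risk is at least
\[
\E\Vert Q\theta\Vert_\beta^2\geq\rho^2\,\E[1-N_A/j]=\rho^2\big(1-n\Prob(A)/j\big)\geq\rho^2/2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} and of the second statement of Theorem~\ref{thm:robust}}

Let $\Lambda=\Lambda_\eta(3n)$, which we may assume positive. Take $\lambda<\Lambda$ so close to $\Lambda$ that no eigenvalue lies in $(\lambda,\Lambda)$. Then $\cL_\eta(\lambda)\geq3n$. So there are an event $A$ and a subspace $W\subset V_\lambda$, $\eta$-localized on $A$, with $\dim W\geq2n\Prob(A)>0$. On $W$ we have $\Vert\theta\Vert_\alpha^2\leq\Lambda^{\beta-\alpha}\Vert\theta\Vert_\beta^2$. Hence the sphere of Lemma~\ref{lem:count} with $\rho^2=\Lambda^{\alpha-\beta}$ lies in the set $\{\Vert\theta\Vert_\alpha\leq1\}$.

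For Theorem~\ref{thm:lower}, apply Lemma~\ref{lem:count} with $g_\theta(X)=\langle\theta,X'\rangle$, where $X'$ is given by Lemma~\ref{lem:rotation}. This suffices, since an estimator based on $(X',Y)$ is also an estimator based on $(X,Y)$.

For Theorem~\ref{thm:robust}, take $\eta=1/(4K)$, $\beta=-1$ and $g_\theta(X)=\langle\theta,X\rangle\one_A$. On the sphere, $\E(Y-\langle\theta,X\rangle)^2\leq\eta\rho^2$. Lemma~\ref{lem:count} gives $\rho^2/2\leq r+\rho^2/4$, as claimed.

\subsection{Proof of the second statement of Theorem~\ref{thm:noise}}

Let $0<\lambda<\Lambda_{\eta,\sigma}(3n)$. It is enough to prove the lower bound $\lambda^{1+\alpha}/16$. If $\cL_\eta(\lambda)\geq3n$, this follows from Theorem~\ref{thm:lower}, since $\varepsilon=0$ is allowed.

Otherwise, $\sigma^2\cD(\lambda)>3n\lambda^{1+\alpha}$. Then there is a subspace $W\subset V_\lambda$ of dimension $j$, $\eta$-localized on an event $A$, such that $\sigma^2j/\Prob(A)\geq n\lambda^{1+\alpha}$. In model (a), we take $W=V_\lambda$ and let $A$ be the sure event. Let $X'$ be given by Lemma~\ref{lem:rotation}. Given $X$, let $\varepsilon$ be centered Gaussian with variance $\sigma^2\one_A/\Prob(A)$. This noise is admissible. We let the estimator observe $X$, which can only help it.

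Let $w_1,\dots,w_j$ be a basis of $W$ that is orthonormal for $\Vert\cdot\Vert_{-1}$. Let $h^2=\lambda^{1+\alpha}/(4j)$ and $\theta_\omega=h\sum_i\omega_iw_i$ for $\omega\in\{\pm1\}^j$. Then $\Vert\theta_\omega\Vert_\alpha\leq1$. If $\omega$ and $\omega'$ differ in one coordinate, the Kullback--Leibler divergence between the laws of the two samples is $2nh^2\Prob(A)/\sigma^2\leq1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For uniform $\omega$, any estimator therefore gets the sign of each coordinate wrong with probability at least $1/4$. Each wrong sign costs at least $h^2$. The average risk is thus at least $jh^2/4=\lambda^{1+\alpha}/16$.

\subsection{Proof of Corollary~\ref{coro:minimax}}

Define $\eta'\in(0,1)$ by $\arcsin\sqrt{\eta'}+\arcsin\sqrt\eta=\arcsin\sqrt{\bar\eta}$. Let $X'$ be an $\eta$-neighbor of $X$, and let $W$ be $\eta'$-localized on $A$ for $X'$. Take a nonzero $\theta\in W$.

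In $L^2$, the angle between $\langle\theta,X\rangle$ and $\langle\theta,X'\rangle$ is at most $\arcsin\sqrt\eta$. The angle between $\langle\theta,X'\rangle$ and $\langle\theta,X'\rangle\one_A$ is at most $\arcsin\sqrt{\eta'}$. So $\langle\theta,X\rangle$ is within an angle $\arcsin\sqrt{\bar\eta}$ of a function supported on $A$. This means that $W$ is $\bar\eta$-localized on $A$ for $X$.

Consequently, every schedule for $(X,\bar\eta)$ is a schedule for $(X',\eta')$. Theorem~\ref{thm:upper} with $q=1+p(1+\alpha)$ gives the upper bound, and Theorem~\ref{thm:lower} gives the lower bound.

For the exponents, let $\nu_\eta=\liminf_n(-\log\Lambda_\eta(n))/\log n$. If $0<p<\nu_{\bar\eta}$, then $k^p\Lambda_{\bar\eta}(k)$ is bounded, and the upper bound is $O(n^{-p(\alpha-\beta)})$. Also, $\cM_n^\eta(X)\leq\mu_1^{\alpha-\beta}$ in all cases. So the lower limit of $(-\log\cM_n^\eta(X))/\log n$ lies between $(\alpha-\beta)\nu_{\bar\eta}$ and $(\alpha-\beta)\nu_\eta$. Take $\bar\eta=2\eta$ and let $\eta\downarrow0$.

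\section{Proof of Theorem~\ref{thm:pool}}
\label{app:pool}

Hats refer to the uniform distribution on the pool. Let $K=9/\eta$. For $k\leq n$, let $G_k$ be a $(K,72\cL_\eta(\lambda_k)/\eta)$-dual feature at level $\lambda_k$ for the true law of $X$. These dual features are used only in the analysis.

Let $0<\delta\leq\min(1,\mu_1n^{-p}/2)$, so that $\delta\leq\lambda_n$ and $\delta\leq\sqrt{\lambda_n}$. We work on the event that the operators
\[
\hat\Sigma-\Sigma,\qquad(\hat\E-\E)[G_k\otimes X],\qquad(\hat\E-\E)[G_kG_k^\top]\qquad(k\leq n)
\]
all have norm at most $\delta$. The expected squared Hilbert--Schmidt norm of each of them is at most $\max(R_0,72n/\eta)^2/N$. By Markov's inequality, the event has probability at least $1-1/n$ as soon as $N\geq C(R_0,\eta)\,n^4/\delta^2$.

\textbf{The Landau dimension of the pool.} Fix $k\leq n$, and write $\lambda=\lambda_k$ and $G=G_k$. Let $\theta\in\cH$ and $f=\langle\theta,X\rangle$. We have $\Vert\theta-\Pi_\lambda\theta\Vert_{-1}\leq\sqrt\lambda\Vert\theta\Vert$ and $\Vert\Pi_\lambda\theta\Vert_{-1}=|\E[\langle\Pi_\lambda\theta,X\rangle G]|$. Using \eqref{eq:bessel} and $\sqrt K\geq3$,
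\[
(\hat\E f^2)^{1/2}\leq\Vert\Pi_\lambda\theta\Vert_{-1}+2\sqrt\lambda\Vert\theta\Vert
\leq|\E[fG]|+(2+\sqrt K)\sqrt\lambda\Vert\theta\Vert
\leq|\hat\E[fG]|+2\sqrt{K\lambda}\,\Vert\theta\Vert .
\]
If $\theta\in\hat V_{16K\lambda}$, the last term is at most half of the left-hand side. Moreover, $\hat\E[GG^\top]\preccurlyeq2K\Id$. We apply Lemma~\ref{lem:converse} to the pool with $c=1/2$. Since $1/(32K)=\eta/288$, it gives
\[
\hat\cL_{\eta/288}(16K\lambda_k)<Jk,\qquad J=\lceil1152/\eta\rceil .
\]
Thus $\hat\Lambda_{\eta/288}(j)\leq16K\lambda_{\lfloor j/J\rfloor}$ for $J\leq j\leq n$. For $j<J$, we have $\hat\Lambda_{\eta/288}(j)\leq\hat\mu_1\leq2\lambda_1$. Since $\lambda_k\leq(n/k)^p\lambda_n$, the smallest schedule of the pool satisfies
\[
\mu_1n^{-p}/2\leq\hat\lambda_n\leq16K(2J)^p\lambda_n .
\]

\textbf{The regularity of the optimum.} Write $\theta_*=\Sigma^{\alpha/2}h$ with $\Vert h\Vert\leq1$. If $\alpha>0$, let $\tilde\theta=\hat\Sigma^{\alpha/2}h$. If $\alpha=0$, let $\tilde\theta$ be the projection of $\theta_*$ on the span of the pool. In both cases, the $\alpha$-norm of $\tilde\theta$ for the pool is at most one.

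Let $\rho^2=\hat\E\langle\theta_*-\tilde\theta,X\rangle^2$, which is zero if $\alpha=0$. For positive operators and $0<r\leq1$, one has $\Vert A^r-B^r\Vert\leq\Vert A-B\Vert^r$ \cite[Theorem X.1.1]{Bha}. Writing $\alpha/2$ as an integer multiple of such an $r$, we get $\rho\leq C(R_0,\alpha)\,\delta^r$.

\textbf{Conclusion.} All expectations below are conditional on the pool. We apply Theorem~\ref{thm:robust} to the pool and to $\tilde\theta$. With the triangle inequality, this gives
\[
\hat u:=\E\big\langle\theta_n-\theta_*,\hat\Sigma(\theta_n-\theta_*)\big\rangle\leq C\big(\lambda_n^{1+\alpha}+\rho^2\big).
\]
Since $\theta_n\in\hat V_{\hat\lambda_n}$, we also have $\E\Vert\theta_n-\theta_*\Vert^2\leq\hat u/\hat\lambda_n+\Vert\theta_*\Vert^2$. Therefore
\[
\E\Vert\theta_n-\theta_*\Vert_{-1}^2\leq\hat u+\delta\,\E\Vert\theta_n-\theta_*\Vert^2\leq2\hat u+\delta\mu_1^\alpha .
\]
It remains to make $\rho^2$ and $\delta\mu_1^\alpha$ smaller than $(\mu_1n^{-p})^{1+\alpha}\leq\lambda_n^{1+\alpha}$. This holds for $\delta$ equal to a small constant times a negative power of $n$. The required $N$ is then polynomial in $n$.

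\section{Proof of Propositions~\ref{prop:rbf} and~\ref{prop:separation}}
\label{app:examples}

\subsection{Proof of Proposition~\ref{prop:rbf}}

We use the variable $y=\sqrt{\kappa/2}\,U$, whose density is $w(y)=(\pi\kappa)^{-1/2}e^{-y^2/\kappa}$. Let $h_0,h_1,\dots$ be the Hermite functions, which are orthonormal in $L^2(\R)$. By \cite[Section 4.3.1]{RW}, the eigenvalues are proportional to $((\kappa-1)/(\kappa+1))^k$, and the whitened features are the functions $h_k/\sqrt w$.

In particular, each coordinate of $X$ tends to zero as $|y|\to\infty$, while $\Vert X\Vert=1$. This proves the claim that $\Vert\Sigma^{-a/2}X\Vert$ is unbounded for $a>0$.

Let $m=\cN(\lambda)$ and $E_m=\operatorname{span}(h_0,\dots,h_{m-1})$. We show that $\log\cL_\eta(\lambda)\sim2m/\kappa$ as $m\to\infty$. Since $m\sim\log(1/\lambda)/\log\frac{\kappa+1}{\kappa-1}$, this gives $\cL_\eta(\lambda)=\lambda^{-1/\nu+o(1)}$ and hence the proposition. Fix $\delta\in(0,1)$.

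\textbf{Upper bound.} Let $g\in E_m$ with $\int g^2=1$. The Hermite equation gives $\int(g')^2+\int y^2g^2\leq2m$. Hence $g^2\leq\int|gg'|\leq\sqrt{2m}$ everywhere. Multiplication by $y$ maps $E_m$ into $E_{m+1}$, so iterating also gives $\int y^{2j}g^2\leq(2(m+j))^j$.

Let $R^2=2m(1+\delta)$, and fix $j$ such that $(1+\delta)^{-j}<(1-\eta)/2$. By Markov's inequality, $\int_{|y|>R}g^2\leq(1-\eta)/2$ for large $m$, uniformly in $g$.

Suppose that $\int_{A^c}g^2\leq\eta$. Then $A\cap[-R,R]$ has Lebesgue measure at least $(1-\eta)/(2\sqrt{2m})$. It follows that $\Prob(A)\geq c\,m^{-1/2}e^{-R^2/\kappa}$. Thus $\cL_\eta(\lambda)\leq Cm^{3/2}e^{2m(1+\delta)/\kappa}$.

\textbf{Lower bound.} Let $y_0=\sqrt{2m(1-\delta)}$ and $g=h_0(\cdot-y_0)$. The squared Hermite coefficients of $g$ form the Poisson distribution of mean $y_0^2/2=m(1-\delta)$. So the distance from $g$ to $E_m$ tends to zero.

Let $A=\{y\geq(1-\delta)y_0\}$. Then $\int_{A^c}g^2\to0$. For large $m$, the projection of $g$ on $E_m$ therefore spans a line that is $\eta$-localized on $A$. Hence $\cL_\eta(\lambda)\geq1/\Prob(A)\geq e^{2m(1-\delta)^3/\kappa}$. Letting $\delta\to0$ concludes the proof.

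\subsection{Proof of Proposition~\ref{prop:separation}}

\textbf{The distribution.} Let $\cH$ have an orthonormal basis formed by vectors $(z_i)_{i\geq1}$ and $(u_k)_{k\geq1}$. Set $a_i=2^{-9j/8}$ for $2^j\leq i<2^{j+1}$. For $k\geq1$, set
\[
\delta_k=2^{-9k},\qquad m_k=2^{10k},\qquad I_k=\{m_k,\dots,2m_k-1\},
\]
so that $a_i=m_k^{-9/8}$ on $I_k$. Let $J=k$ with probability $\delta_k$, and let $J=0$ with the remaining probability $\delta_0\geq1/2$. With independent uniform signs $\varepsilon_i$, define
\[
X=\sum_ia_i\varepsilon_iz_i\quad\text{if }J=0,\qquad
X=\delta_k^{1/2}u_k+\delta_k^{-1/2}\sum_{i\in I_k}a_i\varepsilon_iz_i\quad\text{if }J=k\geq1 .
\]
This vector is bounded, because $\sum_ia_i^2<\infty$ and $\delta_k^{-1}m_k^{-5/4}\leq1$. Its covariance is diagonal. The eigenvalue of $u_k$ is $\delta_k^2$. The eigenvalue of $z_i$ is $c_ia_i^2$, where $c_i=\delta_0+1$ if $i$ lies in some $I_k$ and $c_i=\delta_0$ otherwise. Hence $\mu_n\asymp n^{-9/4}$.

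\textbf{The minimax rate.} The line spanned by $u_k$ is $0$-localized on $\{J=k\}$. So $\cL_0(\lambda)\geq1/\delta_k$ for $\lambda<\delta_k^2$, which gives $\Lambda_0(n)\geq cn^{-2}$.

For the converse, we give a dual feature at level $\lambda$. Its coordinate along $u_k$ is $\delta_k^{-1/2}\one_{\{J=k\}}$, and its coordinate along $z_i$ is $c_i^{1/2}\delta_0^{-1}\varepsilon_i\one_{\{J=0\}}$. These variables are biorthogonal to the whitened features. They are mutually orthogonal, with second moments at most $3$. Moreover,
\[
|G|^2\leq\max\big(6\cN(\lambda),\lambda^{-1/2}\big)\leq C\lambda^{-1/2}.
\]
Theorem~\ref{thm:dual} gives $\Lambda_{1/12}(n)\leq Cn^{-2}$. The second statement now follows from Remark~\ref{rmk:exact}.

\textbf{Estimators in the span.} We use the following consequence of \cite[Theorem 4.6.1]{Ver}. There is $c_0\in(0,1)$ such that, for $n\leq c_0m$, an $n\times m$ matrix $S$ of independent uniform signs satisfies $SS^\top\succcurlyeq(m/4)\Id$ with probability at least $3/4$.

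Take the smallest $k$ with $n\leq c_0m_k$. Write $m=m_k$ and $\delta=\delta_k$, and let $\theta_*=u_k$. Let $S$ be the matrix whose $t$-th row is formed by the signs $(\varepsilon_i)_{i\in I_k}$ of the $t$-th sample. By Markov's inequality, with probability at least $1/2$, the bound on $SS^\top$ holds and at most $4m\delta$ samples have $J=k$. We work on this event.

Let $v$ be the minimum-norm solution of the equations $(Sv)_t=-\delta m^{9/8}\one_{\{J_t=k\}}$, for $t\leq n$. Then $|v|^2\leq16\delta^3m^{9/4}$. By construction, the vector $w=u_k+\sum_{i\in I_k}v_iz_i$ is orthogonal to $X_1,\dots,X_n$. Furthermore,
\[
\langle w,\Sigma^{-1}w\rangle\leq\delta^{-2}+m^{9/4}|v|^2\leq\delta^{-2}+16\delta^3m^{9/2}=17\delta^{-2}.
\]
For every $\hat\theta$ in the span of the samples, the Cauchy--Schwarz inequality gives
\[
1=\langle\theta_*-\hat\theta,w\rangle^2\leq17\delta^{-2}\,\Vert\hat\theta-\theta_*\Vert_{-1}^2 .
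\]
The risk is therefore at least $\delta^2/34=m^{-9/5}/34\geq c\,n^{-9/5}$.

\end{document}
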